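# Pairwise Constraints Make Two-Means Exponential in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

PCKMeans adds a penalty for violated *must-link* and *cannot-link* constraints to KMeans. Without constraints, the number of iterations is polynomial whenever the dimension and the number of clusters are fixed. This paper shows that PCKMeans can need $2^{\Omega(n)}$ iterations to split $n$ points in the plane into two clusters, and that predicting its output in this setting is PSPACE-complete. The lower bounds hold from the algorithm's own initialization and for every order of assigning the points. The constraints are consistent, equally weighted and bounded in number per point, and the coordinates have $O(n)$ bits. For two clusters and equal weights, we also show that two dimensions and batch updates are both necessary. The number of iterations is polynomial on the line, and it is polynomial in every dimension if the centroids are updated after each reassignment.

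## 1 Introduction

Pairwise constraints are a common way to give a clustering algorithm a little supervision. Basu, Banerjee and Mooney [3] built them into KMeans by charging a fixed price for each violation. Their algorithm, PCKMeans, takes linear time per iteration, and their Lemma 1 shows that it converges. The lemma gives no rate. They also propose studying other ways to order the assignments, and an online version of the algorithm.

One might expect a polynomial rate when the number of clusters $k$ and the dimension $d$ are fixed, because each half of the algorithm is then fast. KMeans visits only Voronoi partitions, so it stops after $n^{O(kd)}$ iterations [7]. For two clusters in the plane the bound is $O(n^2)$. Similarly, if two centroids are frozen, reassigning points under equally weighted constraints stops after polynomially many steps [5].

We show that the combination is exponentially slow already for $k=d=2$. The number of iterations can be $2^{\Omega(n)}$, which matches the trivial bound $2^n+1$ up to the constant in the exponent. No ordering of the assignments helps, since on our instances all orderings give the same sequence of clusterings. The construction also simulates space-bounded computation, so predicting the final clustering is PSPACE-complete.

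We then locate the boundary of this behavior for two clusters and equal weights. On the line, every run has polynomial length. In any dimension, only polynomially many iterations change the cluster sizes, and so the online version is polynomial. Neither bound depends on the magnitudes of the input numbers.

Section 2 describes the algorithm. Section 3 proves the lower bounds and Section 4 the upper bounds, with the analysis of the line in the Appendix. Section 5 discusses earlier work.

## 2 Clustering Algorithm

An instance consists of points $x_1,\dots,x_n\in\mathbb R^d$, sets $\mathcal M$ and $\mathcal C$ of must-link and cannot-link pairs, and one weight $w>0$. Throughout, $k=2$. The objective is

$$\mathcal J=\tfrac12\sum_i\|x_i-\mu_{l_i}\|^2+wV,\tag{2.1}$$

where $l_i$ is the label of $x_i$, the $\mu_h$ are the centroids, and $V$ is the number of violated constraints. The constraints are *consistent* if some partition into two classes violates none of them.

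> **Algorithm:** PCKMeans [3], for two clusters
>
> 1. Call the connected components of $\mathcal M$ *neighborhoods*. Augment the constraints by must-linking all pairs inside a neighborhood, and by cannot-linking all pairs across two neighborhoods that are joined by a cannot-link. Start from the means of the two largest neighborhoods.
> 2. Repeat until no label changes:
>    - (a) *Sweep.* Visit each point once. Give it the label that minimizes (2.1), with the centroids and all other current labels fixed.
>    - (b) *Update.* Move each centroid to the mean of its cluster.

The order of the visits may change from sweep to sweep. A point keeps its label in a tie, and an empty cluster keeps its centroid. Neither event occurs in our lower bounds. During the first sweep some points have no label yet. Our results hold whether constraints to such points are ignored or are evaluated with arbitrary provisional labels.

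After the first iteration, every iteration that changes a label strictly decreases $\mathcal J$. Hence there are at most $2^n+1$ iterations.

## 3 Lower Bound Construction

**THEOREM 1.** *For infinitely many $n$ there is an instance with $n$ points in $\mathbb R^2$ and $k=2$ on which PCKMeans, started from its own initialization, performs $2^{\Omega(n)}$ iterations for every choice of sweep orders. The constraints are consistent and are unchanged by augmentation, and each point is in $O(1)$ of them. The coordinates and the weight $w$ are rationals with $O(n)$ bits.*

**THEOREM 2.** *Given a rational instance in $\mathbb R^2$ with $k=2$ and two must-link neighborhoods, it is PSPACE-complete to decide whether PCKMeans, sweeping in index order, ends with two given points in the same cluster. The hard instances have the properties listed in Theorem 1, and their answer does not depend on the sweep orders.*

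The idea is to keep the two centroids opposite to each other while they circle a fixed location. This rotation acts as a clock for a cellular automaton made of constraints. Since $\mathcal J$ must decrease, each half-turn has to be paid for, and it is paid for by relabeling points at one of $\Theta(n)$ scales. Moves at a large scale restore the points used at a smaller scale. The automaton decides which points are released next.

### 3.1 Switch networks

We first work in an intermediate model. A *switch network* has a finite set of *switches* $v$, each taking a value $z_v\in\{0,1\}$. Each switch has a vector $a_v\in\mathbb Z^2$ and an affine function
$$f_v(\lambda)=h_v+a_v\cdot\lambda,\qquad h_v\in\mathbb Z.$$
The *position* of a state $z$ is
$$\lambda(z)=\lambda_*+\sum_v z_va_v,$$
where $\lambda_*\in\mathbb Z^2$ is fixed. At $\lambda$, switch $v$ *prefers* 1 if $f_v(\lambda)>0$, and prefers 0 if $f_v(\lambda)<0$.

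The network also has *forbidden pairs* $\{z_u=\alpha,\ z_v=\alpha'\}$ with $u\ne v$, at most one for each pair of switches. A transition $z\to z'$ is *forced at $\lambda$* if the following hold.

- **(F1)** No forbidden pair occurs in any state that agrees, in each coordinate, with $z$ or with $z'$.
- **(F2)** Every switch $v$ prefers $z'_v$ at $\lambda$, or is *held*. Here $v$ is held by $u$ if $z_u=z'_u$ and this value of $u$ forms a forbidden pair with the value $1-z'_v$ of $v$.

### 3.2 A long walk

Fix an odd $N\ge3$ and put $R=N+1$. There are levels $0,\dots,N$, with counters $c_0,\dots,c_N$ that start at zero. A head starts at level $N$.

A *move* at level $j$ first increases $c_j$ by one. If $j\ge1$ and the new $c_j$ is not a multiple of 3, the head goes to $j-1$. Otherwise the head goes to $j+1$, and if $j\ge1$ the counter $c_{j-1}$ is reset to zero. The walk ends when the head reaches $N+1$. Put $r_0=2$ and $r_j=6$ for $j\ge1$.

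**LEMMA 1.** *The walk has $T=2^{N+2}-3$ moves. Always $c_j\le r_j$, and $c_j=r_j$ whenever $c_j$ is reset.*

*Proof.* Suppose the head is at $j$, all lower counters are zero, and either $j=0$ or $3\mid c_j$. We claim that the head first reaches $j+1$ after $T_j=2^{j+2}-3$ moves. At that time the lower counters are zero again, and $c_j$ has grown by 3, or by 1 if $j=0$. Call this a tour of level $j$.

The claim is clear for $j=0$. For $j\ge1$, induction shows that the head makes three moves at level $j$, separated by two tours of level $j-1$. The two tours raise $c_{j-1}$ from 0 to $r_{j-1}$, and the third move resets it. Thus $T_j=2T_{j-1}+3$. The whole walk is one tour of level $N$. ∎

Number the moves $0,\dots,T-1$, and let $j_t$ be the level of the head after $t$ moves. The signs $\varepsilon_t=(-1)^{j_t}$ alternate, starting with $\varepsilon_0=-1$.

The walk is a cellular automaton on cells $0,\dots,N$. Cell $i$ stores whether the head is at $i$, the counter $c_i$, and the value of $c_i$ one step earlier, initially zero. It may also store a symbol of a second, independent automaton with a fixed alphabet and a nearest-neighbor rule.

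The *window* $W_t(i)$ lists the states, after $t$ moves, of those cells among $i-1,i,i+1$ that exist. The next state of cell $i$ is a function $\varphi_i$ of this window. We extend $\varphi_i$ to all possible windows, in such a way that a counter stays unchanged when its window contains no head. A window at $i$ determines the previous, current and next value of $c_i$.

### 3.3 A network that follows the walk

Write $\lambda=(\xi,\eta)$, and put $H_j=400R\cdot20^j$ for $0\le j\le N+1$.

**Jump switches.** For $0\le j\le N$ and $1\le r\le r_j$ there is a switch $v_{j,r}$, which represents the statement $c_j\ge r$. Move $t$ turns on one of these switches, which we call $v_t$. If the move resets a counter, it also turns off all switches of level $j_t-1$.

Let $j'$ be the level to which the head goes when $c_j$ becomes $r$. Define recursively
$$P_{j,r}=\begin{cases}\sum_{s=1}^{r_{j-1}}L_{j-1,s}&\text{if }j\ge1\text{ and }j'=j+1,\\0&\text{otherwise,}\end{cases}\qquad L_{j,r}=H_j+H_{j'}-2R-P_{j,r}.$$
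By induction, $H_j\le L_{j,r}\le2H_{j+1}$. Indeed, the bounds for level $j-1$ give $0\le P_{j,r}\le12H_j$, and so

$$H_{j'}-2R-P_{j,r}\ \ge\ \begin{cases}7H_j&\text{if }j'=j+1,\\398R&\text{if }j'=j-1.\end{cases}\tag{3.2}$$

The function of $v_{j,r}$ is
$$f(\xi,\eta)=\big((-1)^j\xi-14R\big)+L_{j,r}\big(H_j-(-1)^j\eta\big).$$
Its vector is therefore $(-1)^j(1,-L_{j,r})$.

**Register switches.** There are four layers $A^+,B^+,A^-,B^-$. Each has one switch for every cell $i$ and every possible window $W$ at $i$. The switches $A^\varepsilon(i,W)$ have function $\varepsilon(14\xi+\eta)$, and the switches $B^\varepsilon(i,W)$ have function $7\varepsilon\xi$. The following are forbidden to be on together:

1. two switches of the same layer and the same cell;
2. $A^\varepsilon(i,W)$ and $B^\varepsilon(i,W')$, if $W\ne W'$;
3. $B^\varepsilon(i',W')$ and $A^{-\varepsilon}(i,W)$, if $|i-i'|\le1$ and the entry of $W$ for cell $i'$ differs from $\varphi_{i'}(W')$.

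**Pins.** A window $W$ at $i$ gives a previous, current and next value to each $v_{i,r}$. A register switch with window $W$ *pins* $v_{i,r}$ if it is forbidden to be on while $v_{i,r}$ differs from that current value. We let $B^\varepsilon(i,W)$ pin $v_{i,r}$ when the current and next values agree. We let $A^\varepsilon(i,W)$ pin it when all three values agree.

The network has $\Theta(N)$ switches, each in $O(1)$ forbidden pairs. The first coordinate of every $a_v$ is $\pm1$, $\pm7$ or $\pm14$.

**The intended run.** Let $A_t=\{A^{\varepsilon_t}(i,W_t(i)):0\le i\le N\}$, and define $B_t$ in the same way. Each set has $R$ elements. Let $I_t$ be the set of jump switches that are on after $t$ moves. The table defines the states $z^0,\dots,z^{3T}$. In it, $\varepsilon=\varepsilon_t$, $j=j_t$, $j'=j_{t+1}$, and $P$ is the number $P_{j,r}$ belonging to $v_t$.

| State | Switches that are on | $\varepsilon\xi$ lies in | $\varepsilon\eta$ equals |
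|---|---|---|---|
| $z^{3t}$ | $A_t,\ B_t,\ I_t$ | $[15R,27R]$ | $H_j$ |
| $z^{3t+1}$ | $A_t,\ B_t,\ I_t,\ v_t$ | $[15R,27R]$ | $-(H_{j'}-2R-P)$ |
| $z^{3t+2}$ | $A_{t+1},\ B_t,\ I_{t+1}$ | $[-13R,-R]$ | $-H_{j'}$ |

Take $\lambda_*=(0,\eta_*)$, with $\eta_*$ chosen so that $z^0$ has $\eta=-H_N$. We verify the last two columns.

The registers contribute $21R$, $21R$ and $-7R$ to $\varepsilon\xi$ in the three rows. The jump switches contribute at most $6R$ in absolute value.

Turning on $v_t=v_{j,r}$ lowers $\varepsilon\eta$ by $L_{j,r}$. Replacing $A_t$ by $A_{t+1}$ lowers it by $2R$, and the reset lowers it by $P$, by Lemma 1. Replacing $B_t$ by $B_{t+1}$ does not change $\eta$. The last column follows by induction.

**LEMMA 2.** *Each transition $z^s\to z^{s+1}$ is forced at $\lambda(z^s)$, and $z^{3T}\to z^{3T}$ is forced at $\lambda(z^{3T})$. Moreover, $z^0\to z^0$ is forced at $\lambda(z^0)-(p,q)$ whenever $q\ge p\ge1$.*

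*Proof.* We begin with (F1). In any one transition, the register switches that are on before or after it lie in three consecutive sets of the sequence $A_0,B_0,A_1,B_1,\dots$. Consecutive sets respect rules 1–3. No rule joins $A^+$ to $A^-$, or $B^+$ to $B^-$.

The set $B_t$ is on only in transitions among $z^{3t-1},\dots,z^{3t+3}$. The switches it pins are unchanged by move $t$, so they are constant on these states. The set $A_t$ is on only in transitions among $z^{3t-2},\dots,z^{3t+2}$. The switches it pins are unchanged by moves $t-1$ and $t$, so they are constant on these states. This proves (F1).

For (F2), every position in the table has $|\xi|\le27R$ and $|\eta|\ge398R>14|\xi|$. So the preference of a switch in $A^\pm$ is given by the sign of $\pm\eta$. The preference of a switch in $B^\pm$ is given by the sign of $\pm\xi$.

Also $|\pm\xi-14R|\le41R<L_{i,r}$, and $\eta$ is an integer. Hence a jump switch of level $i$ prefers 1 if $(-1)^i\eta<H_i$, and prefers 0 if $(-1)^i\eta>H_i$. In case of equality, the sign of $(-1)^i\xi-14R$ decides.

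*The transition $z^{3t}\to z^{3t+1}$.* Layers $A^\varepsilon$ and $B^\varepsilon$ prefer 1, and the other two layers prefer 0. Switches of $A^\varepsilon\cup B^\varepsilon$ outside $A_t\cup B_t$ are held by rule 1. Jump switches unchanged by move $t$ are held by $B_t$. The switch $v_t$ prefers 1, because $\varepsilon\eta=H_j$ and $\varepsilon\xi>14R$. Switches that move $t$ is about to reset have level $j-1$. They prefer 1, because $-\varepsilon\eta<0$.

*The transition $z^{3t+1}\to z^{3t+2}$.* Layers $A^{-\varepsilon}$ and $B^\varepsilon$ prefer 1, and the other two prefer 0. Their switches outside $A_{t+1}\cup B_t$ are held by $B_t$, through rules 3 and 1. Jump switches unchanged by move $t$ are held by $B_t$. The switch $v_t$ prefers 1, because $\varepsilon\eta<0$. If there is a reset, then $-\varepsilon\eta\ge7H_j>H_{j-1}$ by (3.2), so the switches of level $j-1$ prefer 0.

*The transition $z^{3t+2}\to z^{3t+3}$.* Layers $A^{-\varepsilon}$ and $B^{-\varepsilon}$ prefer 1, and the other two prefer 0. Their switches outside $A_{t+1}\cup B_{t+1}$ are held by $A_{t+1}$, through rules 1 and 2. Jump switches unchanged by moves $t$ and $t+1$ are held by $A_{t+1}$. The remaining jump switches prefer their present values:

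- $v_t$, and any switch that move $t+1$ resets, has a level $i$ with $(-1)^i=\varepsilon$. It prefers 1, since $\varepsilon\eta<0$.
- A switch reset by move $t$ prefers 0, since $-\varepsilon\eta=H_{j+1}>H_{j-1}$.
- $v_{t+1}$, if it exists, prefers 0, since $-\varepsilon\eta=H_{j'}$ and $-\varepsilon\xi<14R$.

*The two stationary transitions.* In both, the registers behave as in the first case. At $z^{3T}$ there is no head, so $B_T$ holds every jump switch. At $z^0$, the set $B_0$ holds every jump switch except $v_0=v_{N,1}$. The function of $v_0$ at $\lambda(z^0)-(p,q)$ is at most $13R+p-400Rq<0$. ∎

### 3.4 From switches to points

**LEMMA 3.** *From the network of Section 3.3 one can compute, in time polynomial in $N$, a planar instance with $\Theta(N)$ points whose constraints and bit lengths are as in Theorem 1. For every choice of sweep orders, the labels after sweep $s+3$ encode $z^s$, for $0\le s\le3T$. The next sweep changes no label.*

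*Proof.* **Nodes and links.** We describe the instance by $\nu$ *nodes* $b$, with locations $p_b\in\mathbb R^2$, and by *links* between nodes, with signs $\chi_{bb'}=\pm1$.

Node $b$ gives four data points $b^{\tau,c}$, for $\tau=\pm1$ and $c\in\{1,2\}$. The point $b^{\tau,c}$ is located at $\tau p_b$. A link of sign $\chi$ between $b$ and $b'$ gives the four cannot-links between $b^{\tau,c}$ and $(b')^{-\chi\tau,\,3-c}$.

Name the clusters $+1$ and $-1$, and define the *spin* of $b^{\tau,c}$ as $\tau$ times its label. Suppose the four points of each node $b$ share a spin $s_b$. Then the centroids are $\pm S/\nu$, where $S=\sum_bs_bp_b$.

Put $w=2G/\nu$, with $G$ defined below. During a sweep with centroids $\pm S/\nu$, consider a point of node $b$. Its cost with spin $-1$ minus its cost with spin $+1$ is $w$ times

$$\frac{p_b\cdot S}{G}+\sum_{b'}\chi_{bb'}\,s'_{b'}.\tag{3.3}$$

Here $s'_{b'}$ is the current spin of the one point of $b'$ that is cannot-linked to it. So the point takes the sign of (3.3) as its spin.

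**Locations.** Let $\Delta=O(1)$ bound the number of forbidden pairs at a switch. Put $D=\Delta+1$ and $\delta=4\Delta+16$, and let $\beta$ be $D$ times the number of switches. Let $Y$ be a large integer, and put $U=\beta Y$ and $G=\beta Y^2$. In estimates involving $Y$, the notation $O(\cdot)$ refers to $Y\to\infty$ with the network fixed. The nodes are:

- one node for each switch $v$, at $a_v+(2h_v/G,0)$, whose spin $2z_v-1$ encodes $z_v$;
- *pegs* at $(2,0)$, each with at most one link;
- $\beta$ *starters* at $(4,Y)$, each with one link;
- a *trigger* at $(14\beta,2U)$, with no link;
- two *anchors* with no links, at $q_1=(G/2,-4U)$ and at a location $q_2$ chosen below.

**Links.** To give a switch a peg of sign $\chi$ means to link it to a new peg with sign $\chi$. Pegs will always have spin $+1$.

(a) Give $v$ exactly $|a_{v,1}|$ pegs, of sign opposite to the first coordinate $a_{v,1}$ of $a_v$. They contribute $-a_{v,1}$ to (3.3).

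(b) For each forbidden pair $\{z_u=\alpha,z_v=\alpha'\}$, put $\sigma=2\alpha-1$ and $\sigma'=2\alpha'-1$. Link $u$ and $v$ with sign $-\sigma\sigma'$. Give $u$ a peg of sign $-\sigma$, and give $v$ a peg of sign $-\sigma'$. The contribution at $v$ is $-\sigma'(1+\sigma s'_u)$. This is a push of size 2 away from $\alpha'$ if the point of $u$ has value $\alpha$, and is zero otherwise. The same holds with $u$ and $v$ exchanged.

(c) Let $s_v^0=2z_v^0-1$. Give $v$ another $D$ pegs of sign $s_v^0$, and link it to $D$ starters of its own with sign $-s_v^0$. Together these contribute $2s_v^0$ for each of the linked starter points that has spin $-1$.

Every node has at most $\delta$ links. Add $4\delta$ pegs without links, so that $\nu\ge4\delta$. Now choose $q_2$ so that, when the switches are in state $z$ and all other spins are $+1$,

$$S=(G,0)+2\lambda(z)+\sum_vs_v\,(2h_v/G,0).\tag{3.4}$$

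This is possible because $\sum_vs_va_v-2\lambda(z)$ does not depend on $z$. It gives $q_2=(G/2,U)+O(1)$.

Finally, must-link the two points at $q_1$, and must-link the two points at $-q_1$. These four points have no cannot-links, so augmentation adds nothing. The initial centroids are $\pm q_1$. The constraints are consistent: put one must-linked pair in each class, and classify every other point by its index $c$.

**The geometric term.** Suppose $S/G=(1,-\theta/Y)+O(1/G)$ with $0\le\theta\le8$. Up to $O(1/Y)$, the term $p_b\cdot S/G$ is then:

| switch $v$ | peg | starter | trigger |
|---|---|---|---|
| $a_{v,1}$ | $2$ | $4-\theta$ | $(14-2\theta)\beta$ |

For an anchor it is $G/2+O(1)$, so the anchors always take spin $+1$.

**Sweep 1.** The centroids $\pm q_1$ correspond to $S=\nu q_1$. The table applies with $\theta=8$, multiplied by $\nu/2\ge2\delta$. So the geometric term outweighs all links, however unlabeled points are treated. Pegs take spin $+1$, the starters and the trigger take spin $-1$, and switch $v$ takes the sign of $a_{v,1}$.

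**Sweep 2.** By (3.4), now $\theta=6$. Pegs and starters have geometric terms near $2$ and $-2$ and at most one link, so they keep their spins. The trigger changes to $+1$. At a switch, (a) cancels the geometric term up to $O(1/Y)$. The contribution $2Ds_v^0$ of (c) outweighs that of (b), which has size at most $2\Delta$. So the switches take the state $z^0$.

**Later sweeps.** In sweep 3 we have $\theta=2$, and the starters change to $+1$. From then on $\theta=0$. All other nodes that are not switches keep spin $+1$. Inductively, each of these sweeps therefore starts with
$$S=(G,0)+2\lambda+O(1/G).$$
In sweep 3, $\lambda=\lambda(z^0)-(4\beta,U)$. In later sweeps, $\lambda=\lambda(z)$ for the current state $z$. In both cases the first coordinate of $\lambda$ is $O(1)$, and so
$$p_v\cdot S=Ga_{v,1}+2f_v(\lambda)+O(1/G).$$
The value $f_v(\lambda)$ is an integer of size $O(Y)$. Hence the geometric term and (a) sum to $O(1/Y)$, and this sum has the sign of $f_v(\lambda)$ whenever $f_v(\lambda)\ne0$.

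Let $z\to z'$ be the transition that Lemma 2 forces at $\lambda$. In sweep 3 it is $z^0\to z^0$, as $U\ge4\beta$. We show by induction along the sweep that each visited point of a switch $v$ takes the value $z'_v$.

When the point is visited, each point of each switch $u$ has value $z_u$ or $z'_u$. By (F1), every nonzero term from (b) pushes toward $z'_v$. The term from (c) is zero or pushes toward $z^0_v=z'_v$ in sweep 3, and it is zero afterwards. If $v$ is held, some term from (b) has size 2 and decides the sign of (3.3). Otherwise $v$ prefers $z'_v$ by (F2), so the remaining small term also pushes toward $z'_v$. This completes the induction, and the four points of every node again share a spin.

**Bit lengths.** The constants hidden in these estimates are polynomial in $N$ and in the largest absolute value of an integer defining the network. That value is $2^{O(N)}$. So $Y=2^{CN}$ suffices for a large enough constant $C$, and all numbers have $O(N)$ bits. ∎

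*Proof of Theorem 1.* By Lemmas 1 and 3, the run has $3T+4>2^{N+3}$ iterations, and $n=\Theta(N)$. ∎

All comparisons in this run are strict. A small enough perturbation therefore makes the points distinct without changing the run.

*Proof of Theorem 2.* A simulation stores only the current labels and centroids, so the problem is in PSPACE.

For hardness, fix a deterministic one-tape machine that decides a PSPACE-complete language in linear space. Such a machine exists by padding. We may assume that it finishes by erasing its tape and staying on cell 0 in an accepting or rejecting state. On inputs of length $\ell$ it does so within $2^{O(\ell)}$ steps.

Run this machine as the second automaton of Section 3.2. Choose an odd $N=O(\ell)$ so that the tape fits and $T$ exceeds the running time. After $T$ moves, cells 0 and 1 do not contain the head of the walk, and their current and previous counters are zero. Hence the machine accepts exactly when $W_T(0)$ equals one known window $W^*$.

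Since $\varepsilon_T=+1$, this happens exactly when the switch $v=A^+(0,W^*)$ is on in $z^{3T}$. By Lemma 3, that is the case exactly when $v^{+1,1}$ ends in the same cluster as the points at $q_1$. ∎

## 4 Upper Bounds

Every sweep in Section 3 leaves the two clusters with equal sizes. We now show that any exponentially long run must preserve the sizes in almost all of its iterations.

In this section and in the Appendix, the initial centroids and the sweep orders are arbitrary, and the constraints need not be consistent. Let $m\ge1$ bound their number after augmentation. We ignore the first and last iterations, so each remaining one strictly decreases $\mathcal J$. The partition with an empty cluster then occurs at most once. It is enough to bound the parts of the run before and after it, so we assume both clusters are nonempty.

Translate the data so that $\sum_ix_i=0$. For a clustering with sizes $n_1,n_2$, let $u$ be the sum of the points in the first cluster. Put $c=n_1n_2/n$, which lies in $[1/2,n/4]$. After an update step, $\mathcal J$ differs by a constant from

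$$E=wV-F,\qquad F=\frac{\|u\|^2}{2c}=\frac c2\|\mu_1-\mu_2\|^2.\tag{4.5}$$

With primes denoting new values, the update step lowers the objective by

$$\tfrac12\sum_hn'_h\|\mu_h-\mu'_h\|^2.\tag{4.6}$$

Call an iteration *large* if it lowers $E$ by at least $4F/n^2$, where $F$ is taken at the start of the iteration.

**LEMMA 4.** *A run has $O(mn^3\log^2n)$ large iterations.*

*Proof.* Fix one of the $m+1$ values of $V$, and list the large iterations that start with this value. Since $E$ decreases, their starting values of $F$ strictly increase, and each is at least $1+4/n^2$ times the one before. All but possibly the first are positive. So within $O(n^2\log n)$ entries $F$ grows by a factor $2n$, and $\|u\|=\sqrt{2cF}$ at least doubles.

Suppose that $u_1,\dots,u_q$ are nonzero cluster sums with $\|u_{i+1}\|\ge2\|u_i\|$. Each norm exceeds the sum of the earlier norms, so the $2^q$ subset sums of the $u_i$ are distinct. Each subset sum is a combination of $x_1,\dots,x_n$ with coefficients in $\{0,\dots,q\}$. Thus $2^q\le(q+1)^n$, and $q=O(n\log n)$. Multiplying the three counts gives the bound. ∎

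By *online PCKMeans* we mean the version that starts from a labeling and its means, and updates the centroids after every single change of label.

**THEOREM 3.** *Let $k=2$, with one weight $w$ and any dimension. Then $O(mn^3\log^2n)$ iterations of PCKMeans change the cluster sizes. Online PCKMeans reaches a fixed point of PCKMeans after $O(mn^3\log^2n)$ changes of label.*

*Proof.* Since $\sum_hn_h\mu_h=\sum_hn'_h\mu'_h=0$,
$$\sum_hn'_h(\mu_h-\mu'_h)=(n'_1-n_1)(\mu_1-\mu_2).$$
If the sizes change, the Cauchy–Schwarz inequality shows that (4.6) is at least $\|\mu_1-\mu_2\|^2/(2n)\ge4F/n^2$. So the iteration is large, and Lemma 4 applies.

The same argument applies when each iteration is a single change of label followed by an update. In that case every iteration changes the sizes. ∎

**THEOREM 4.** *Let $k=2$ and $d=1$, with one weight $w$. Then PCKMeans stops after $O(m^7n^{15}\log^2n)$ iterations.*

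The proof is in the Appendix. We have not tried to optimize the exponents. Since $m=O(n^2)$, Theorems 1 and 4 show that the plane is the lowest dimension in which two-cluster PCKMeans can be exponentially slow.

## 5 Related Work

Arthur and Vassilvitskii [2] gave the first superpolynomial lower bound for KMeans, and Vattani [15] gave an exponential one in the plane. Roughgarden and Wang [13] proved that predicting the outcome of KMeans is PSPACE-complete. These results carry over to PCKMeans with given initial centroids, by taking no constraints. However, the bound of Inaba, Katoh and Imai [7] means that any such construction needs $kd$ to grow. In Theorems 1 and 2 both parameters equal two. Our walk borrows from [2, 15] the idea of a large gadget that restarts a smaller one.

For the Hartigan–Wong method, Manthey and van Rhijn [9] gave an exponential run on the line. It uses linearly many clusters and a chosen sequence of moves. Manthey, Morawietz, van Rhijn and Sommer [8] proved PLS-completeness of the corresponding local search problem for every $k\ge2$, with the dimension part of the input.

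A sweep of PCKMeans is a pass of Besag's iterated conditional modes [4]. If constraints may have different, exponentially large weights, then placing all points at the origin gives local search for weighted maximum cut. Its hardness is due to Schäffer and Yannakakis [14]. That argument does not apply to the single weight used in [3]. Orponen [10, 11] simulated space-bounded computation in symmetric threshold networks, using large interaction weights to build an exponentially long clock. We take the separation into a clock and a clocked computation from that work. Here all pairwise weights are equal, and the clock has to be produced by the motion of the centroids.

Har-Peled and Sadri [6] analyzed a variant of KMeans that moves one point at a time, with a bound polynomial in $n$, $k$ and the spread of the data. Like their analysis, Theorem 3 charges progress to the movement of the centroids. The doubling argument in Lemma 4 is a vector form of a lemma of Goemans used by Radzik [12].

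## 6 Conclusions and Future Work

For two clusters and one constraint weight, the convergence guarantee of [3] can be strengthened to a polynomial bound on the line, but not in the plane. Changing the order of assignments does not remove the obstruction. Updating the centroids online does.

These are worst-case results, and they do not conflict with fast convergence in practice. The long coordinates in Theorem 1 cannot be replaced by polynomially bounded integers together with a polynomially bounded integer weight. For such data, $\mathcal J$ is polynomially bounded and is a multiple of $1/(2n_1n_2)$, so each iteration gains at least $n^{-4}$.

We leave open whether PCKMeans has polynomial smoothed complexity, as KMeans does [1], and whether Theorems 3 and 4 extend to every fixed $k$. Our constraints are also chosen adversarially. The lower bound does not cover the special constraint sets produced by the active learning scheme of [3].

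## A Appendix

### A.1 Swaps on the line

Let $d=1$. If an iteration preserves the cluster sizes, then (4.6) equals $(u-u')^2/(2c)$. If also $uu'\le0$, this is at least $F$, and the iteration is large.

Consider a *stretch* of consecutive iterations none of which is large. In a stretch the sizes are constant, and $u$ has a constant nonzero sign. By Lemma 4, Theorem 4 follows if every stretch has $O(m^6n^{12})$ iterations.

Reflect the line so that $u>0$. Divide the coordinates by $\sqrt{cw}$ and divide $E$ by $w$. Then
$$E=V-u^2/2,$$
and each iteration lowers $E$ by at least $(u-u')^2/2$.

In each sweep, pair the points that enter the first cluster with those that leave it. Call a pair, with $x_i$ entering and $x_j$ leaving, a *swap*. Each of its two relabelings strictly lowers the objective at the current centroids. Adding the two gains gives

$$u(x_i-x_j)+\kappa>0,\tag{A.7}$$

where $u$ is taken at the start of the iteration. The integer $\kappa$ is the total decrease of $V$ in the two relabelings, so $|\kappa|\le2m$. Over the swaps of one iteration, the differences $x_i-x_j$ sum to $u'-u$, and the numbers $\kappa$ sum to $V-V'$.

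**LEMMA 5.** *Let $\gamma>0$ and $0\le\rho<1/n$. Suppose that all swaps in some consecutive iterations of a stretch satisfy $\gamma(x_i-x_j)+\kappa\ge-\rho$. Then $O(mn^3)$ of these iterations can be marked so that, over any block of consecutive unmarked ones, $\gamma u-V$ changes by at most $n^2\rho$ in absolute value.*

*Proof.* Put $y_i=\gamma x_i$. Cut the periodic set $\bigcup_i(y_i+\mathbb Z)$ at every gap longer than $\rho$. Each period has at most $n$ points, so it has such a gap. Number the resulting pieces from left to right, and let $\pi(y)$ be the number of the piece containing $y$. Then $\pi(y+1)=\pi(y)+g$ for some $1\le g\le n$. Let $e_i\in[0,n\rho]$ be the distance from $y_i$ to the left end of its piece.

A swap has $y_i+\kappa\ge y_j-\rho$. Hence its *rise* $\pi(y_i)+g\kappa-\pi(y_j)$ is nonnegative. Mark the iterations that contain a swap of positive rise.

A swap of rise zero has $y_i+\kappa-y_j=e_i-e_j$. So over an unmarked block, $\gamma u-V$ changes by the same amount as the sum of the $e_i$ over the first cluster. That change is at most $n^2\rho$ in absolute value.

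To count the marks, sort the integers $\pi(y_i)$. Shrink every gap between consecutive values that exceeds $2mn+1$ to exactly $2mn+1$. This gives integers $\pi_i$ in an interval of length $O(mn^2)$. Since $|g\kappa|\le2mn$, the number $\pi_i+g\kappa-\pi_j$ has the same sign as the rise. Therefore the integer
$$\sum_{i\text{ in the first cluster}}\pi_i\;-\;gV$$
never decreases, and it increases in every marked iteration. Its range has length $O(mn^3)$. ∎

### A.2 Proof of Theorem 4

Call $\gamma>0$ *critical* if $\gamma(x_i-x_j)+\kappa=0$ for some $x_i\ne x_j$ and some integer $|\kappa|\le2m$. There are $O(mn^2)$ critical values. They divide $(0,\infty)$ into $O(mn^2)$ *cells*, namely the critical values themselves and the open intervals that remain.

**Iterations in one cell.** Suppose that consecutive iterations all start with $u$ in one cell, and choose $\gamma$ in that cell. By (A.7), every swap has $\gamma(x_i-x_j)+\kappa>0$. So $\gamma u-V$ strictly increases in each iteration. Lemma 5 with $\rho=0$ must then mark all of them, and there are $O(mn^3)$ such iterations.

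While $V$ stays constant, $u$ strictly increases, so it passes through each cell at most once. Hence at most $O(m^2n^5)$ consecutive iterations leave $V$ unchanged.

**Segments.** For a critical $\gamma$, the quantity
$$E+\gamma^2/2=V+(\gamma^2-u^2)/2$$
decreases with time. While it exceeds $m$, we have $u<\gamma$. Once it is negative, we have $u>\gamma$. In between, call $\gamma$ *active*.

Cut the stretch whenever some critical value passes from one of these three phases to another. This gives $O(mn^2)$ segments. If no value is active in a segment, then $u$ stays in one cell, and the segment has $O(mn^3)$ iterations.

**Segments with an active value.** Let $\gamma$ be active throughout a segment. Then $|u^2-\gamma^2|\le2m$, and $E$ falls by at most $m$ in total. We count the iterations that change $V$.

Such an iteration either lowers $E$ by at least $1/2$, or has $|u'^2-u^2|\ge1$. In the second case $|u'-u|\ge1/(2\sqrt{\gamma^2+2m})$. In both cases it lowers $E$ by at least

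$$\frac1{8(\gamma^2+2m)}.\tag{A.8}$$

If $\gamma^2\le4nm^2$, it follows that $O(nm^3)$ iterations change $V$.

Now suppose $\gamma^2>4nm^2$, and put $\rho=4m^2/\gamma^2<1/n$. Then $u^2\ge\gamma^2/2$, and so
$$\Big|1-\frac\gamma u\Big|=\frac{|u^2-\gamma^2|}{u(u+\gamma)}\le\frac{2m}{\gamma^2},\qquad(u-\gamma)^2\le\rho.$$
Multiplying (A.7) by $\gamma/u$ gives
$$\gamma(x_i-x_j)+\kappa>\kappa(1-\gamma/u)\ge-\rho,$$
so Lemma 5 applies. We have
$$E=\gamma^2/2-(\gamma u-V)-(u-\gamma)^2/2.$$
Thus $E$ falls by at most $2n^2\rho=8m^2n^2/\gamma^2$ over an unmarked block. The quantity (A.8) is at least $1/(12\gamma^2)$. So at most $96m^2n^2$ iterations of the block change $V$. There are $O(mn^3)$ marks, and hence $O(m^3n^5)$ iterations of the segment change $V$.

**Total.** In either case, a segment has $O(m^3n^5)$ iterations that change $V$, separated by runs of $O(m^2n^5)$ iterations that do not. A segment therefore has $O(m^5n^{10})$ iterations, and a stretch has $O(m^6n^{12})$. Lemma 4 completes the proof. ∎
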